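# Gradient Flow on One-Layer Softmax Attention Breaks Nuclear-Norm Ties by Gram–Schmidt

Claude

*Autonomous unpublished manuscript*

## Abstract

Training the key and query matrices of an attention layer separately is associated with a nuclear-norm Support Vector Machine (SVM), and hence with low rank. We ask which solution gradient flow selects when this SVM has many. For the orthogonal data of Sheen, Chen, Wang and Zhou (2024), we show that the solutions form a spectrahedron and that each of them is stable. For a subfamily that realizes every graph of co-occurring topics, we determine the selection from small, unaligned initialization. Gradient flow learns the sequences one at a time and orthogonalizes the initial embedding of each against those of its earlier neighbors. For Gaussian initialization this is the Lovász–Saks–Schrijver random orthogonal representation. The flow attains the global SVM optimum once the head dimension exceeds the maximum degree of the graph, however large the dataset is. Its limit has the largest possible rank, even when a solution of rank two exists.

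## 1 Introduction

An attention head depends on its key and query matrices $K,Q\in\mathbb R^{d\times d_e}$ only through $W=KQ^\top$, but the factorization affects what training finds. Consider the one-layer model
$$\Phi(K,Q;X,z)=v^\top X^\top\mathrm{Softmax}(XKQ^\top z)$$
with a fixed prediction head $v$. Tarzanagh et al. (2023) showed that its regularization path leads to an SVM that separates optimal from non-optimal tokens with the least nuclear norm $\|W\|_*$. Sheen et al. (2024) proved a corresponding statement for gradient flow. For non-diagonal weights, they assume orthogonal data, $d_e\ge d$, a small initial loss, an initialization aligned with the data, and the existence of a limit direction.

These results are usually read as a bias toward low rank. On orthogonal data, however, the SVM can have a continuum of solutions of very different ranks, and the aligned flow reaches one of the highest rank. The nuclear norm then does not say what is learned. We ask how gradient flow breaks the tie when it is not aligned in advance.

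**Theorem 1 (Informal).** *Suppose each sequence concerns its own topic, and join two topics when each supplies distractors for the other. From small random initialization, gradient flow learns the sequences in an order fixed by the data. It gives each the direction of its initial embedding, projected off the directions of its earlier neighbors. If there is room for all these projections in $\mathbb R^{d_e}$, the flow converges to a global solution of the nuclear-norm SVM of maximal rank.*

**Main contributions.**

1. For all orthogonal data in the sense of Sheen et al., we describe the SVM solutions and show that each can be approximated by limits from an open set of initializations. The aligned limit is the Frobenius-norm SVM solution, and it reappears for infinitely wide heads.
2. For data organized by topics and every head dimension, we determine which sequences are learned on the time scale $\log(1/\alpha)$, and when. Here $\alpha$ is the initialization scale.
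3. When all sequences are learned on that scale, we prove convergence to a global SVM solution and compute it as $\alpha\to0$. We assume neither alignment, a small initial loss, nor the existence of a limit. On graphs of bounded degree, a bounded head dimension suffices.

## 2 Related work

**Training dynamics of attention.** The closest work is Sheen et al. (2024), whose model and data assumptions we use. When $W$ is trained directly, Tarzanagh et al. (2023) and Vasudeva et al. (2024) give conditions for convergence to the Frobenius-norm SVM, which has no ties. Boix-Adserà et al. (2023) prove stagewise learning for diagonal weights. Vashisht and Ramaswamy (2026) treat factorized training as a preconditioned flow on $W$. We know of no earlier result on selection among tied nuclear-norm attention SVM solutions from unaligned initialization.

**Implicit regularization and ties.** For homogeneous networks, Lyu and Li (2020) and Ji and Telgarsky (2020) establish convergence in direction to KKT points of a margin problem. Cai et al. (2025) extend this to nearly homogeneous networks, a class that excludes softmax attention. Our stability theorem adapts their smoothed-margin method, together with the stability argument of Absil and Kurdyka (2006). In regression with diagonal linear networks, small initialization breaks $\ell_1$ ties by entropy (Wind et al., 2023).

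**Matrix factorization.** Small initialization leads to sequential learning and often to low rank (Gidel et al., 2019; Li et al., 2021). Bai et al. (2024) observe seed-dependent limits of non-minimal rank in matrix completion with disconnected observations, where the dynamics decouple. Our graph may be connected, and the interactions along its edges determine the limit.

**Orthogonal representations and superposition.** Orthogonal representations of graphs were introduced by Lovász (1979). The sequential random construction that appears below is due to Lovász, Saks and Schrijver (1989). Our contribution is that gradient flow carries it out. Elhage et al. (2022) observed experimentally that narrow models tend to make co-occurring features orthogonal. Franco et al. (2026) analyze feature orthogonalization for attention with two query and two key features.

## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean or Frobenius norm. For $\theta=(K,Q)$, we have $\|KQ^\top\|_*\le\|\theta\|^2/2$.

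### 3.1 The model and orthogonal data

The data are $\{(X_i,z_i,y_i)\}_{i=1}^n$, where $X_i$ has rows $x_{i1},\dots,x_{iL}\in\mathbb R^d$, $L\ge2$, $z_i\in\mathbb R^d$ and $y_i=\pm1$. Token $x_{il}$ has score $\gamma_{il}=y_iv^\top x_{il}$, and $\mathrm{opt}(i)$ indexes the highest score. From now on $l$ ranges over the non-optimal indices. The next two assumptions are those of Sheen et al.

**Assumption 1.** The non-optimal tokens of sequence $i$ share a score $\gamma_{i,\mathrm{nopt}}$, and $\Delta_i:=\gamma_{i,\mathrm{opt}(i)}-\gamma_{i,\mathrm{nopt}}>0$.

**Assumption 2.** The optimal tokens are pairwise orthogonal, and $z_i$ is a nonzero multiple of $x_{i,\mathrm{opt}(i)}$. The non-optimal tokens of sequence $i$ split into pairs $c\,x_{i,\mathrm{opt}(i)}\pm h$ with $c\in[-1,1)$ and $h\perp x_{i,\mathrm{opt}(i)}$.

Averaging the scores of a pair shows that $\gamma_{i,\mathrm{opt}(i)}>0$ and that $c=c_i$ is common to all pairs of sequence $i$. Put
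$$e_i=\frac{x_{i,\mathrm{opt}(i)}}{\|x_{i,\mathrm{opt}(i)}\|},\qquad f_i=\frac{z_i}{\|z_i\|},\qquad h_{il}=\|z_i\|\,(x_{il}-c_ix_{i,\mathrm{opt}(i)}),$$
$$a_i=(1-c_i)\|x_{i,\mathrm{opt}(i)}\|\|z_i\|,\qquad b_i=1/a_i,\qquad W_{ii}=e_i^\top Wf_i .$$
Let $E,F\in\mathbb R^{d\times n}$ have columns $e_i$ and $f_i$, respectively.

### 3.2 Gradient flow and the SVM

We study $\dot\theta=-\nabla\mathcal L(\theta)$ for
$$\mathcal L(\theta)=\frac1n\sum_i\exp\big(-y_i\Phi(\theta;X_i,z_i)\big)\ \ge\ \mathcal L^*:=\frac1n\sum_ie^{-\gamma_{i,\mathrm{opt}(i)}}.$$
The loss is smooth and bounded below, so the flow exists for all $t\ge0$. The logit gaps are $m_{il}=(x_{i,\mathrm{opt}(i)}-x_{il})^\top Wz_i$, and the margin is $\mu=\min_{i,l}m_{il}$. When $\mu>0$, set $\hat W=W/\mu$ and $\hat\theta=\theta/\sqrt\mu$. We compare their limits with
$$\mathrm{OPT}=\min_{W\in\mathbb R^{d\times d}}\|W\|_*\quad\text{s.t.}\quad m_{il}\ge1\ \text{ for all }i,l.\tag{SVM}$$
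There is no rank constraint here. A solution of rank at most $d_e$ also solves the rank-constrained problem. We call $\theta$ an *optimal factorization* if $KQ^\top$ solves (SVM) and $\|\theta\|^2=2\,\mathrm{OPT}$.

Under Assumptions 1 and 2,
$$m_{il}=a_iW_{ii}-h_{il}^\top Wf_i,\qquad \mathcal L=\sum_i\varphi_i(Z_i),\qquad Z_i=\sum_le^{-m_{il}},\tag{1}$$
where $\varphi_i(Z)=\frac1n\exp(-\gamma_{i,\mathrm{nopt}}-\frac{\Delta_i}{1+Z})$. The optimal token receives attention $1/(1+Z_i)$. Define
$$G_i(w)=a_iZ\varphi_i'(Z)\Big|_{Z=(L-1)e^{-a_iw}},\qquad r_i=G_i(0)=\frac{a_i\Delta_i(L-1)}{nL^2}\,e^{-\gamma_{i,\mathrm{nopt}}-\Delta_i/L}.$$
We call $r_i$ the *rate* of sequence $i$. Note that $G_i(w)\asymp e^{-a_iw}$ for $w\ge0$.

## 4 Main results for orthogonal data

### 4.1 The solutions and their stability

**Proposition 2.** *Under Assumptions 1 and 2, $\mathrm{OPT}=\sum_ib_i$. The solutions of (SVM) are exactly the matrices $W=ESF^\top$ with*
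$$S\succeq0,\qquad S_{ii}=b_i,\qquad h_{il}^\top Wf_i=0\quad\text{for all }i,l.$$
*One of them is $W_{\rm diag}=\sum_ib_ie_if_i^\top$, which is also the feasible matrix of least Frobenius norm.*

Late training might still drift along this set toward a preferred solution. The next theorem shows that a trajectory that comes close to a solution with a large margin stays close to it. It does not require Assumptions 1 and 2.

**Theorem 3.** *Suppose each sequence has a unique optimal token, and let $\theta^*$ be an optimal factorization. For every $\epsilon>0$ there is $\delta>0$ with the following property. If $\mu(\theta(t_0))>1/\delta$ and $\|\hat\theta(t_0)-\theta^*\|<\delta$ for some $t_0$, then $\mathcal L(\theta(t))\to\mathcal L^*$, and $\hat\theta(t)$ converges to an optimal factorization within distance $\epsilon$ of $\theta^*$.*

*Proof sketch.* A corrected deficit of the normalized margin decreases along the flow. Taking the square roots of the normalized gradient weights as extra variables, we compare the deficit with a polynomial on a product of spheres. The Łojasiewicz inequality then bounds the remaining length of the normalized path. See Appendix A.2.

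### 4.2 Comparison with aligned initialization

The aligned limit of Sheen et al. satisfies $e_j^\top Wf_i=0$ for $j\ne i$. By Proposition 2 it equals $W_{\rm diag}$, which has rank $n$ and coincides with the Frobenius-norm solution. Other initializations behave as follows.

**Corollary 4.** *Let Assumptions 1 and 2 hold.*

*(a) For every solution $W^*$ of rank at most $d_e$ and every $\epsilon>0$, there is a nonempty open set of initializations from which $\hat W(t)$ converges to a solution within $\epsilon$ of $W^*$.*

*(b) Fix any $\alpha>0$, and let $\theta(0)$ have independent $\mathcal N(0,\alpha^2/d_e)$ entries. For every $\epsilon>0$, with probability tending to one as $d_e\to\infty$, $\hat W(t)$ converges to a solution within $\epsilon$ of $W_{\rm diag}$.*

The selection therefore depends on the early phase of training, which we analyze next.

## 5 Main results for small initialization

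We strengthen the pairing in Assumption 2 so that it holds topic by topic.

**Assumption 3.** There are orthogonal projections $P_1,\dots,P_n$ onto mutually orthogonal *topic subspaces*, with $\sum_jP_j=I$ and $P_je_j=e_j$, such that:

1. For all $i,j$, the multiset $\{h_{il}\}_l$ is invariant under the reflection $I-2P_j$.
2. For $i\neq j$, $e_j^\top h_{il}\ne0$ for some $l$ if and only if $e_i^\top h_{jl}\neq0$ for some $l$. In this case we write $i\sim j$.
3. The rates are distinct, and the sequences are numbered so that $r_1>\dots>r_n$.

The relation $\sim$ defines the *conflict graph* $\Gamma$. Let $D=\max_i|\{j<i:j\sim i\}|$, which is at most the maximum degree.

**Example.** Every graph arises, with every ordering. Let $e_1,e_1',\dots,e_n,e_n'$ be an orthonormal basis of $\mathbb R^{2n}$. Give sequence $i$ the query $e_i$, the optimal token $e_i$, and the distractors $\pm(e_j+e_j')$ for its neighbors $j$. Pad with pairs of zero tokens to a common length $L\ge3$. Take
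$$v=\sum_jy_j\Delta_j(e_j-e_j'),\qquad 1\ge\Delta_1>\dots>\Delta_n>0.$$
Assumptions 1–3 hold with topic subspaces $\mathrm{span}(e_j,e'_j)$, $b_i=1$ and $r_i\propto\Delta_ie^{-\Delta_i/L}$.

Under Assumption 3, the last condition in Proposition 2 reads $\sum_j(e_j^\top h_{il})S_{ji}=0$. Comparing a token with its reflections shows that each term vanishes, so the condition says that $S_{ij}=0$ for $i\sim j$. The solutions are therefore given by
$$S_{ij}=\sqrt{b_ib_j}\,\langle\bar u_i,\bar u_j\rangle,\qquad \|\bar u_i\|=1,\qquad \bar u_i\perp\bar u_j\ \text{ for }i\sim j.\tag{2}$$
In Lovász's convention, these families of vectors are the orthonormal representations of the complement of $\Gamma$.

**Definition (Gram–Schmidt along $\Gamma$).** Given $\theta_0=(K_0,Q_0)$, let $u_i^0=(K_0^\top e_i+Q_0^\top f_i)/\sqrt2\in\mathbb R^{d_e}$. For $i=1,\dots,n$, set
$$U_i=\mathrm{span}\{u_j:j<i,\ j\sim i\},\qquad u_i=\mathrm{proj}_{U_i^\perp}u_i^0 .$$
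Sequence $i$ is *blocked* if $U_i=\mathbb R^{d_e}$. We call $\theta_0$ *generic* if $u_i\ne0$ for every unblocked $i$, and then write $\bar u_i=u_i/\|u_i\|$ for those $i$.

Since $U_i$ depends only on $u_1^0,\dots,u_{i-1}^0$, almost every $\theta_0$ is generic. No sequence is blocked if $d_e>D$.

**Theorem 5.** *Let Assumptions 1–3 hold, let $d_e\ge1$, and start gradient flow at $\alpha\theta_0$ with $\theta_0$ generic.*

*(a) Fix $i$ and $\tau>0$ with $\tau\neq1/r_i$. As $\alpha\to0$, the attention on the optimal token of sequence $i$ at time $\tau\log(1/\alpha)$ tends to $1$ if $i$ is unblocked and $\tau>1/r_i$. Otherwise it tends to $1/L$.*

*(b) Suppose no sequence is blocked. For all sufficiently small $\alpha>0$, $\mathcal L(\theta(t))\to\mathcal L^*$ and $\hat\theta(t)$ converges to an optimal factorization $\hat\theta^\infty_\alpha$. In particular, $\hat W_\alpha^\infty=\lim_{t\to\infty}\hat W(t)$ is a global solution of (SVM). Moreover,*
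$$\lim_{\alpha\to0}\hat\theta_\alpha^\infty=\Big(\sum_i\sqrt{b_i}\,e_i\bar u_i^\top,\ \sum_i\sqrt{b_i}\,f_i\bar u_i^\top\Big),$$
*and hence*
$$\lim_{\alpha\to0}\hat W_\alpha^\infty=W_{\rm GS}:=\sum_{i,j}\sqrt{b_ib_j}\,\langle\bar u_i,\bar u_j\rangle\, e_if_j^\top .$$

**Corollary 6.** *Let Assumptions 1–3 hold, let $d_e>D$, and let $\theta_0$ have independent standard Gaussian entries. Then Theorem 5(b) applies almost surely, and:*

*(a) Given $\bar u_1,\dots,\bar u_{i-1}$, the vector $\bar u_i$ is uniform among the unit vectors orthogonal to those of its earlier neighbors. This is the Lovász–Saks–Schrijver distribution.*

*(b) Almost surely, $\mathrm{rank}\,\hat W_\alpha^\infty=\min(n,d_e)$ for all sufficiently small $\alpha$.*

*(c) If the $b_i$ are equal, the effective rank satisfies $\mathbb E\big[\|W_{\rm GS}\|_*^2/\|W_{\rm GS}\|^2\big]\ge\frac12\min(n,d_e-D)$.*

These statements have three consequences.

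1. **Narrow heads reach the global optimum.** Dimension $D+1$ suffices for any $n$ and $d$. No smaller function of $D$ works, since for the complete graph on $D+1$ vertices every solution has rank $D+1$.
2. **The tie is broken toward high rank.** If $\Gamma$ is bipartite, (2) has a solution of rank at most two. Gradient flow nevertheless uses every available dimension. For instance, two topics without earlier neighbors keep a random overlap of variance $1/d_e$, where $W_{\rm diag}$ has none.
3. **A head that is too narrow chooses greedily.** For $d_e=1$, the sequences learned on the time scale $\log(1/\alpha)$ form the greedy maximal independent set of $\Gamma$ in the order of the rates.

*Proof sketch of Theorem 5.* By reflection symmetry, the parameters of each topic obey a homogeneous linear equation with a growth term and a positive semidefinite damping term. Topic $i$ stays small until about time $\log(1/\alpha)/r_i$. Meanwhile, its learned neighbors damp its component in $U_i$ and leave its component in $U_i^\perp$ almost untouched. All errors are powers of $\alpha$, and each stage amplifies them only by a power of $\log(1/\alpha)$. After the last stage the trajectory is close to an optimal factorization, so Theorem 3 applies. The full proof is in Appendices A.4 and A.5.

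## 6 Conclusion and future work

On orthogonal data, minimizing the nuclear norm can leave the rank of attention largely undetermined. For data organized by topics, gradient flow settles the choice by a Gram–Schmidt process on its initialization, and the result has maximal rank.

Our selection theorem needs Assumption 3 and gives no rate in $\alpha$. It does not say what happens to blocked sequences on longer time scales. Equal rates, one-sided conflicts, and distractors that couple topics without reflection symmetry remain open.

## A Appendix

Unsubscripted $c,C>0$ denote constants that may change from line to line. They never depend on time.

### A.1 Proof of Proposition 2

Averaging the two constraints of a pair in (1) gives $W_{ii}\ge b_i$. If a feasible $W$ has singular value decomposition $\sum_k\sigma_kp_k\tilde p_k^\top$ with $\sigma_k>0$, then
$$\sum_ib_i\le\sum_iW_{ii}=\sum_k\sigma_k\langle E^\top p_k,F^\top\tilde p_k\rangle\le\|W\|_*.$$
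Since $h_{il}\perp e_i$, the matrix $W_{\rm diag}$ is feasible and attains this bound.

At any solution, both inequalities are therefore equalities. The first gives $W_{ii}=b_i$, and the constraints of each pair then force $h_{il}^\top Wf_i=0$. The second forces $E^\top p_k=F^\top\tilde p_k=:s_k$ to be a unit vector. Thus $p_k=Es_k$, $\tilde p_k=Fs_k$, and $W=ESF^\top$ with $S=\sum_k\sigma_ks_ks_k^\top\succeq0$.

Conversely, each matrix in the statement is feasible and has nuclear norm $\mathrm{tr}\,S=\sum_ib_i$. Finally, every feasible $W$ has $\|W\|^2\ge\sum_iW_{ii}^2\ge\sum_ib_i^2$, with equality only at $W_{\rm diag}$. ∎

### A.2 Proof of Theorem 3

We use the gradient inequality of Łojasiewicz (1963) in the following form. If $B$ is real analytic on a compact real-analytic Riemannian manifold and $b\in\mathbb R$, there are $\beta\in[\frac12,1)$ and $C$ such that $|B-b|^\beta\le C\|\mathrm{grad}\,B\|$ wherever $|B-b|$ is sufficiently small.

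**The gradient at large margin.** With $\omega_{il}=e^{-m_{il}}$,
$$\mathcal L-\mathcal L^*=\Psi(\omega):=\frac1n\sum_ie^{-\gamma_{i,\mathrm{opt}(i)}}\left[\exp\left(\frac{\sum_l(\gamma_{i,\mathrm{opt}(i)}-\gamma_{il})\omega_{il}}{1+\sum_l\omega_{il}}\right)-1\right].$$
This function is analytic near $0$, vanishes at $0$, and has positive partial derivatives there. Put $N=\sum\omega_{il}\partial_{il}\Psi$ and $p_{il}=\omega_{il}\partial_{il}\Psi/N$. When $\mu$ is large, $p$ is a probability vector and
$$-\nabla\mathcal L=N\sum p_{il}\nabla m_{il},\qquad \Psi\asymp e^{-\mu},\qquad \frac N\Psi=1+O(e^{-\mu}),\qquad p_{il}\le Ce^{-(m_{il}-\mu)}.\tag{3}$$

Let $R=\|\theta\|^2$, $\bar\theta=\theta/\|\theta\|$ and $\mu_*=1/(2\,\mathrm{OPT})$. If $\mu(\theta)>0$, then $\mathrm{OPT}\le\|W\|_*/\mu(\theta)\le R/(2\mu(\theta))$. Hence $\mu(\bar\theta)\le\mu_*$ always, with equality in the direction of $\theta^*$.

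We work in the region $\Omega=\{\mu(\bar\theta)>\mu_*/2,\ R>R_0\}$, with $R_0\ge1$ large enough for (3) to hold. Set $\bar m=\sum p_{il}m_{il}(\bar\theta)$ and $\tilde\mu=-\log\Psi$. Each $m_{il}$ is a quadratic form in $\theta$, so (3) gives
$$\bar m=\mu(\bar\theta)+O(R^{-1}),\qquad \frac{\tilde\mu}R=\bar m+O(R^{-1}),\qquad \sum p_{il}\big(m_{il}(\bar\theta)-\bar m\big)^2=O(R^{-2}).\tag{4}$$

**A decreasing deficit.** Use $\int N\,dt$ as the time variable, and denote derivatives in it by primes. The vector $V=\sum p_{il}\nabla m_{il}(\bar\theta)-2\bar m\bar\theta$ is bounded and orthogonal to $\bar\theta$. We have
$$\bar\theta'=V,\qquad R'=4\bar mR,\qquad\tilde\mu'=\frac N\Psi R\,(\|V\|^2+4\bar m^2).$$
Consequently $(\tilde\mu/R)'=\|V\|^2+O(1/R)$ and $(1/R)'\le-2\mu_*/R$. For a large constant $A$, the function $H=\mu_*-\tilde\mu/R+A/R$ therefore satisfies
$$H'\le-\|V\|^2-\frac1R,\qquad \mu_*-\mu(\bar\theta)+\frac1R\le H\le\mu_*-\mu(\bar\theta)+\frac{2A}R.\tag{5}$$
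For small $\delta$, the point $\theta(t_0)$ lies in $\Omega$ and $H(t_0)$ is as small as we wish. By (5), the trajectory never leaves $\Omega$.

The new time tends to infinity. Otherwise $R$ would stay bounded, so $N$ would be bounded below and $\int N\,dt$ would diverge.

**The remaining length.** Consider $B(\bar\theta,w)=\sum w_{il}^2m_{il}(\bar\theta)$ on the product of the two unit spheres. At $w_{il}=\sqrt{p_{il}}$ its value is $\bar m$. Its gradient there has the components $V$ and $\big(2\sqrt{p_{il}}\,(m_{il}(\bar\theta)-\bar m)\big)_{i,l}$, and the latter is $O(1/R)$ by (4).

Since $|\bar m-\mu_*|\le CH$ is small, the Łojasiewicz inequality applies with $b=\mu_*$. It gives
$$H^\beta\le|\bar m-\mu_*|^\beta+CR^{-\beta}\le C\big(\|V\|+R^{-1/2}\big).$$
Together with (5), this yields $-(H^{1-\beta})'\ge c\|V\|$ and $H'\le-cH^{2\beta}$. So the remaining path of $\bar\theta$ has length at most $CH(t_0)^{1-\beta}$, and $H\to0$.

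It follows that $\bar\theta$ converges, $\mu(\bar\theta)\to\mu_*$, $R\to\infty$, and $\mathcal L\to\mathcal L^*$. The limit of $\hat\theta=\bar\theta/\sqrt{\mu(\bar\theta)}$ has margin one and squared norm $2\,\mathrm{OPT}$, so it is an optimal factorization. By the length bound, it lies within $\epsilon$ of $\theta^*$ when $\delta$ is small. ∎

### A.3 Proof of Corollary 4

(a) The singular value decomposition of $W^*$ provides an optimal factorization $\theta^*$ of width $d_e$. The hypothesis of Theorem 3 defines an open set that contains all large positive multiples of $\theta^*$.

(b) Regard $\theta$ as the $2d\times d_e$ matrix obtained by stacking $K$ and $Q$. Right multiplication by a matrix with orthonormal rows maps trajectories to trajectories and preserves $W$. For $d_e\ge2d$, we may therefore use the flow of width $2d$ started at $(\theta(0)\theta(0)^\top)^{1/2}$. This matrix tends to $\alpha I_{2d}$ in probability.

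The flow from $\alpha I_{2d}$ is explicit. Only $k_i=K^\top e_i$ and $q_i=Q^\top f_i$ move:
$$k_i=k_i(0)\cosh\vartheta_i+q_i(0)\sinh\vartheta_i,\qquad q_i=k_i(0)\sinh\vartheta_i+q_i(0)\cosh\vartheta_i,$$
where $\vartheta_i(0)=0$ and $\dot\vartheta_i=G_i(\alpha^2\sinh2\vartheta_i)$. Indeed, along this curve $W=\sum_i\alpha^2\sinh(2\vartheta_i)e_if_i^\top$. So $h_{il}^\top Wf_i=0$, the paired terms of the gradient cancel, and $-\nabla_W\mathcal L=\sum_iG_i(W_{ii})e_if_i^\top$.

Separating variables gives
$$t=\int_0^{W_{ii}}\frac{dw}{2\sqrt{w^2+\alpha^4}\,G_i(w)},$$
so $W_{ii}/\log t\to b_i$. Hence $\mu\to\infty$, and $\hat\theta$ converges to an optimal factorization of $W_{\rm diag}$. This trajectory meets the open hypothesis of Theorem 3 at a finite time. By continuous dependence, so does every trajectory starting near $\alpha I_{2d}$. ∎

### A.4 Gradient flow dynamics by topic

From here on, constants may depend on the data and $\theta_0$, but not on $\alpha$.

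Let $K_i=P_iK$, $q_i=Q^\top f_i$ and $\xi_i=(K_i,q_i)$. The $\xi_i$ are orthogonal blocks of $\theta$. The remaining block $(I-FF^\top)Q$ is constant in time. Put $\rho_{ilj}=\langle K_j^\top h_{il},q_i\rangle$, a quadratic form in $\xi=(\xi_1,\dots,\xi_n)$. Averaging (1) over the group generated by the reflections $I-2P_j$ gives
$$Z_i=e^{-a_iW_{ii}}\sum_l\prod_j\cosh\rho_{ilj}.\tag{6}$$
Therefore
$$-\nabla\mathcal L=\sum_ig_i\nabla W_{ii}-\sum_{i,l,j}\kappa_{ilj}\,\rho_{ilj}\nabla\rho_{ilj},$$
where
$$g_i=a_iZ_i\varphi_i'(Z_i),\qquad \kappa_{ilj}=\varphi_i'(Z_i)\,e^{-a_iW_{ii}}\,\frac{\tanh\rho_{ilj}}{\rho_{ilj}}\prod_{j'}\cosh\rho_{ilj'} .$$
The quotient is read as $1$ at zero. Since $Z\varphi_i'(Z)$ is bounded, $0<\kappa_{ilj}\le g_i/a_i\le C$ everywhere.

On the space of pairs $(A,q)$ with $A=P_iA$, define $J_i(A,q)=(e_iq^\top,A^\top e_i)$. This operator is symmetric, with eigenvalues in $\{1,0,-1\}$. Its $1$-eigenspace is the image of the isometry $\iota_iw=(e_iw^\top,w)/\sqrt2$, $w\in\mathbb R^{d_e}$. A superscript $\perp$ on a pair denotes its component orthogonal to this image.

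Let $M_i(t)\succeq0$ be the symmetric operator with quadratic form
$$M_i[(A,q)]=\sum_{l,j}\kappa_{ilj}\langle K_j^\top h_{il},q\rangle^2+\sum_{j,l}\kappa_{jli}\langle A^\top h_{jl},q_j\rangle^2 .\tag{7}$$
The flow is then $\dot\xi_i=(g_iJ_i-M_i)\xi_i$.

Set $\lambda_i(t)=\alpha\exp\int_0^tg_i$ and $\eta_i=\xi_i/\lambda_i$. Then $\dot\eta_i=-\big(g_i(I-J_i)+M_i\big)\eta_i$, and both operators on the right are positive semidefinite. Hence
$$\|\eta_i(t)\|\le C,\qquad\int_0^\infty M_i[\eta_i]\,dt\le C.\tag{8}$$

We compare $\xi_i$ with $\xi_i^\circ=\lambda_i\iota_iu_i$, and write
$$\varepsilon_i=\eta_i-\iota_iu_i,\qquad\nu_i=\xi_i-\xi_i^\circ=\lambda_i\varepsilon_i,\qquad\mathcal E=\sum_i\|\nu_i\|^2 .$$
By (8), $\|\varepsilon_i\|\le C$. By definition of $\mathcal E$,
$$K_j^\top h_{il}=\frac{\lambda_j}{\sqrt2}(e_j^\top h_{il})\,u_j+O(\sqrt{\mathcal E}),\qquad q_j=\frac{\lambda_j}{\sqrt2}\,u_j+O(\sqrt{\mathcal E}).\tag{9}$$

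**Lemma 7.** *At all times, and for all $w\in\mathbb R^{d_e}$,*
$$|\rho_{ilj}|+\big|W_{ii}-\tfrac12\lambda_i^2\|u_i\|^2\big|\le C\big(\|\xi^\circ\|\sqrt{\mathcal E}+\mathcal E\big),\tag{10}$$
$$M_i[\iota_iw]\le C\mathcal E\|w\|^2+C\sum_{j\sim i}\lambda_j^2\langle u_j,w\rangle^2,\tag{11}$$
$$\frac{d}{dt}\|\varepsilon_i\|^2\le-2g_i\|\varepsilon_i^\perp\|^2-M_i[\varepsilon_i]+C\mathcal E,\tag{12}$$
$$\dot{\mathcal E}\le2\sum_jg_j\|\nu_j\|^2+C\mathcal E^2.\tag{13}$$

*Proof.* The coefficient $e_j^\top h_{il}$ vanishes unless $j\sim i$, and in that case $u_i\perp u_j$. Thus $\rho_{ilj}(\xi^\circ)=0$. Expanding the quadratic forms $\rho_{ilj}$ and $W_{ii}$ at $\xi^\circ$ gives (10). Substituting (9) into (7) gives (11).

Next, $\dot\varepsilon_i=-g_i(I-J_i)\varepsilon_i-M_i\varepsilon_i-M_i\iota_iu_i$. We have
$$\langle\varepsilon_i,(I-J_i)\varepsilon_i\rangle\ge\|\varepsilon_i^\perp\|^2,\qquad -2\langle\varepsilon_i,M_i\iota_iu_i\rangle\le M_i[\varepsilon_i]+M_i[\iota_iu_i].$$
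Since $M_i[\iota_iu_i]\le C\mathcal E$ by (11), inequality (12) follows.

Finally, $\dot\nu_i=g_iJ_i\nu_i-M_i\xi_i$. For each form $\rho=\rho_{ilj}$, the identity $\rho(\xi-\nu)=0$ gives $\langle\nabla\rho(\xi),\nu\rangle=\rho(\xi)+\rho(\nu)$. Summing over all triples $(i,l,j)$,
$$\sum_i\langle\nu_i,M_i\xi_i\rangle=\sum\kappa\,\rho(\xi)\big(\rho(\xi)+\rho(\nu)\big)\ge-\frac14\sum\kappa\,\rho(\nu)^2\ge-C\mathcal E^2 .$$
This proves (13). ∎

### A.5 Proof of Theorem 5

Let $\Lambda=\log(1/\alpha)$. Choose $\delta>0$ with $3\delta\le1/r_1$ and $3\delta\le1/r_i-1/r_{i-1}$ for $i\ge2$. Fix any $\tau_0\ge1/r_n+\delta$, on which constants may depend, and set
$$t_i=(1/r_i-\delta)\Lambda\quad(i\in[n]),\qquad t_{n+1}=T=\tau_0\Lambda .$$
Call a quantity *negligible* if it is $O(\alpha^c)$ for some $c>0$, uniformly over the times considered. A negligible quantity times a fixed power of $\Lambda$ is negligible. All $o(1)$ terms refer to $\alpha\to0$ and are uniform in time.

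Let $t_*$ be the largest time in $[0,T]$ up to which
$$\mathcal E\le\Lambda^{-3}\qquad\text{and}\qquad\lambda_i\le\Lambda\ \text{ for all unblocked }i.\tag{14}$$
For small $\alpha$, these inequalities hold strictly at time zero. Steps 1–4 take place on $[0,t_*]$.

**Step 1: learning times.** Blocked indices have $u_i=0$, so $\|\xi^\circ\|\le C\Lambda$. By (10), $\rho_{ilj}=o(1)$ and $W_{ii}=\frac12\lambda_i^2\|u_i\|^2+o(1)$. By (6),
$$Z_i=(1+o(1))(L-1)e^{-a_i\lambda_i^2\|u_i\|^2/2},\qquad g_i=(1+o(1))\,G_i\big(\tfrac12\lambda_i^2\|u_i\|^2\big).\tag{15}$$
Define the increasing function
$$I_i(\lambda)=\int_1^\lambda\frac{dx}{x\,G_i(x^2\|u_i\|^2/2)} .$$
For $\lambda\le1$, we have $I_i(\lambda)=r_i^{-1}\log\lambda+O(1)$. For unblocked $i$, the ratio of $\log I_i(\lambda)$ to $a_i\lambda^2\|u_i\|^2/2$ tends to one as $\lambda\to\infty$.

Since $\dot\lambda_i=g_i\lambda_i$, equation (15) gives $\frac d{dt}I_i(\lambda_i)=1+o(1)$. Hence
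$$I_i(\lambda_i(t))=t-\Lambda/r_i+o(\Lambda).$$
For every fixed $\delta'>0$, this implies:

- **(T1)** $\lambda_i$, and hence $\nu_i$, is negligible for $t\le(1/r_i-\delta')\Lambda$.
- **(T2)** For unblocked $i$ and $t\ge(1/r_i+\delta')\Lambda$, we have $\frac12\lambda_i^2\|u_i\|^2=(1+o(1))\,b_i\log\Lambda$.
- **(T3)** For unblocked $i$, we have $\lambda_i^2\le C\log\Lambda$ throughout.

Suppose now that $t\ge t_i-\delta\Lambda$, and that either $t\le t_i$ or $i$ is blocked. Then $W_{ii}=o(1)$, so $g_i\ge c$ and $\kappa_{ilj}\ge c$. By the choice of $\delta$, (T2) applies to all unblocked $j<i$. Each neighbor $j$ has $e_j^\top h_{il}\ne0$ for some $l$, by Assumption 3. Keep only the terms of the first sum in (7) that belong to unblocked earlier neighbors. Their vectors $u_j$ span $U_i$, so (9) gives
$$M_i[(A,q)]\ge c\log\Lambda\,\|\mathrm{proj}_{U_i}q\|^2-C\mathcal E\|q\|^2 .\tag{16}$$

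**Step 2: blocked topics stay negligible.** If $i$ is blocked, then $\nu_i=\xi_i$, which is negligible up to $t_i$ by (T1). Afterwards, (16) applies with $U_i=\mathbb R^{d_e}$ and gives
$$\frac d{dt}\|\xi_i\|^2=4g_iW_{ii}-2M_i[\xi_i]\le C\|\xi_i\|\|q_i\|-c\log\Lambda\,\|q_i\|^2\le\frac{C}{\log\Lambda}\|\xi_i\|^2 .$$
The total growth factor is at most $e^{C\Lambda/\log\Lambda}=\alpha^{-o(1)}$. So $\nu_i$ is negligible on all of $[0,t_*]$.

**Step 3: the projection.** *Claim: if $i$ is unblocked, $t_i\le t_*$, and $\mathcal E$ is negligible on $[0,t_i]$, then $\varepsilon_i(t_i)$ is negligible.*

Let $\varepsilon_i^\parallel$ be the component of $\varepsilon_i$ in $\iota_i(U_i^\perp)$. It vanishes at time zero, because $\iota_i^*\eta_i(0)=u_i^0$ and $u_i$ is the projection of $u_i^0$ onto $U_i^\perp$.

Take a unit vector $w\in U_i^\perp$. In the sum in (11), earlier neighbors contribute nothing, and later neighbors have negligible $\lambda_j$ on $[0,t_i]$. So $M_i[\iota_iw]$ is negligible there. We also have $\frac d{dt}\langle\iota_iw,\varepsilon_i\rangle=-\langle\iota_iw,M_i\eta_i\rangle$. Cauchy–Schwarz and (8) give
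$$\langle\iota_iw,\varepsilon_i(t)\rangle^2\le\int_0^tM_i[\iota_iw]\cdot\int_0^tM_i[\eta_i]\le C\int_0^tM_i[\iota_iw].$$
Thus $\varepsilon_i^\parallel$ is negligible on $[0,t_i]$.

For the other components, write $\varepsilon_i=(A,q)=\iota_i\tilde w+\varepsilon_i^\perp$. Then $\|q-\tilde w/\sqrt2\|\le\|\varepsilon_i^\perp\|$, so
$$\|\varepsilon_i\|^2=\|\varepsilon_i^\parallel\|^2+\|\varepsilon_i^\perp\|^2+\|\mathrm{proj}_{U_i}\tilde w\|^2\le\|\varepsilon_i^\parallel\|^2+C\|\varepsilon_i^\perp\|^2+C\|\mathrm{proj}_{U_i}q\|^2 .$$
On $[t_i-\delta\Lambda,t_i]$, inequalities (12) and (16) therefore give
$$\frac d{dt}\|\varepsilon_i\|^2\le-c\|\varepsilon_i\|^2+C\|\varepsilon_i^\parallel\|^2+C\mathcal E .$$
The last two terms are negligible, the starting value is bounded, and $e^{-c\delta\Lambda}=\alpha^{c\delta}$. This proves the claim.

**Step 4: passing through a stage.** We show by induction on $i\in[n+1]$ that $\mathcal E$ is negligible on $[0,\min(t_i,t_*)]$. For $i=1$ this follows from (T1).

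Assume it for some $i\le n$. We may suppose $t_i<t_*$. On $[t_i,\min(t_{i+1},t_*)]$, set
$$\mathcal F=\begin{cases}\mathcal E+\Lambda^{-1}\|\varepsilon_i\|^2&\text{if $i$ is unblocked,}\\ \mathcal E&\text{if $i$ is blocked.}\end{cases}$$
By the induction hypothesis and Step 3, $\mathcal F(t_i)$ is negligible. We bound the terms $2g_j\|\nu_j\|^2$ in (13) as follows.

- If $j>i$ or $j$ is blocked, the term is negligible, by (T1) or Step 2.
- If $j<i$ is unblocked, the term is at most $\mathcal F\,\frac d{dt}\log\lambda_j^2$. Here $1\le\lambda_j\le\Lambda$, by (T2) and (14).
- If $j=i$ is unblocked, the term equals $\|\varepsilon_i\|^2\frac d{dt}\lambda_i^2$. Since $\mathcal F\ge(\lambda_i^2+\Lambda^{-1})\|\varepsilon_i\|^2$, it is at most $\mathcal F\,\frac d{dt}\log(\lambda_i^2+\Lambda^{-1})$.

The remaining contributions to $\dot{\mathcal F}$ are at most $C\mathcal E^2+C\Lambda^{-1}\mathcal E\le C\Lambda^{-1}\mathcal F$, by (12) and (14). Hence
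$$\dot{\mathcal F}\le\chi(t)\,\mathcal F+\text{(negligible)},\qquad\chi\ge0,\qquad\int\chi\,dt\le C\log\Lambda .$$
By Grönwall's inequality, $\mathcal F$ is at most $\Lambda^C$ times a negligible quantity. This completes the induction.

**Step 5: conclusion.** By Step 4 and (T3), the inequalities (14) are strict at $t_*$ for small $\alpha$. Hence $t_*=T$.

For part (a), take $\tau_0>\tau$. By (15), (T1) and (T2), $Z_i(\tau\Lambda)\to0$ if $i$ is unblocked and $\tau>1/r_i$. Otherwise $Z_i(\tau\Lambda)\to L-1$. The attention on the optimal token is $1/(1+Z_i)$, which proves (a).

For part (b), let
$$\theta^*=\Big(\sum_i\sqrt{b_i}\,e_i\bar u_i^\top,\ \sum_i\sqrt{b_i}\,f_i\bar u_i^\top\Big).$$
Its product solves (SVM) by (2), and $\|\theta^*\|^2=2\sum_ib_i$. So it is an optimal factorization.

The error $\mathcal E(T)$ is negligible, the constant block of $Q$ is $O(\alpha)$, and (T2) holds at time $T$ for every $i$. Therefore $\theta(T)/\sqrt{\log\Lambda}\to\theta^*$. Since $\mu(\theta^*)=1$, it follows that $\mu(\theta(T))\to\infty$ and $\hat\theta(T)\to\theta^*$ as $\alpha\to0$. For each $\epsilon>0$, Theorem 3 now applies at time $T$ for all sufficiently small $\alpha$. This proves (b). ∎

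### A.6 Proof of Corollary 6

The $u_i^0$ are independent standard Gaussian vectors, and $\dim U_i^\perp\ge d_e-D\ge1$. Conditionally on the earlier vectors, $u_i$ is a standard Gaussian vector in $U_i^\perp$. This gives genericity and part (a).

Since $u_i-u_i^0\in\mathrm{span}(u_1,\dots,u_{i-1})$, the families $(u_i)$ and $(u_i^0)$ have the same span. Thus $W_{\rm GS}$ has rank $\min(n,d_e)$ almost surely. Rank is lower semicontinuous, so $\hat W_\alpha^\infty$ has at least this rank for small $\alpha$. Its rank is at most $d_e$ by construction, and at most $n$ by Proposition 2. This proves (b).

For (c), rescale $W_{\rm GS}$ so that $b_i=1$. By (a), $\mathbb E\langle\bar u_i,\bar u_j\rangle^2\le1/(d_e-D)$ for $j<i$. Hence $\|W_{\rm GS}\|_*=n$ and $\mathbb E\|W_{\rm GS}\|^2\le n+n^2/(d_e-D)$. Jensen's inequality gives
$$\mathbb E\frac{\|W_{\rm GS}\|_*^2}{\|W_{\rm GS}\|^2}\ge\Big(\frac1n+\frac1{d_e-D}\Big)^{-1}\ge\frac12\min(n,d_e-D).\qquad∎$$
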